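# Isoperimetric inequalities for the minimum training error: Poisson and smoothed binomial comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a classifier on the training set lowers its error count. We study whether selection can also widen the distribution of that count. Consider $n$ i.i.d. samples and any countable class with risks at most $p$. For the binary loss, we prove that the minimum number of training errors is no more dispersed, at any quantile, than a Poisson variable of mean $-n\log(1-p)$. For losses in $[0,1]$ and $p<1/2$, we prove a comparison with the binomial error count of a single classifier, after the same logistic noise is added to both sides. The noise scale depends only on $p$. Its order is optimal as $p\to1/2$, and no scale works for $p\ge1/2$. We derive a fully empirical Rademacher bound, for a risk level $p<1/2$ fixed in advance, whose slow confidence term is that of the smoothed binomial law.

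**Keywords:** Error estimation; Data-dependent bounds; Rademacher complexity; Isoperimetry

## 1. Introduction

A finite-sample guarantee for a learned classifier has to account for the bias caused by selection and for the randomness of the sample. In Vapnik's (1998) analysis, the resulting error is of order $n^{-1/2}$ in the *pessimistic* case and $n^{-1}$ in the *optimistic* one. The *general* case connects the two through the risk of the classifier.

Rademacher complexity measures the selection bias from the data (Bartlett & Mendelson, 2002; Koltchinskii, 2001). Oneto, Ghio, Anguita, and Ridella (2013) used its self-bounding property to separate slow and fast terms, as a step towards a computable data-dependent version of the general case.

The natural benchmark for this programme is a single classifier of risk $p$. Its error count is binomial, and this law describes all three cases exactly. One would like to know that selection moves this law without spreading it. For Gaussian processes, this is the isoperimetric theorem of Borell (1975) and Sudakov and Tsirelson (1978): the quantiles of the infimum are no further apart than those of one Gaussian variable of maximal variance.

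For empirical processes, the standard results bound moments or tails around a central value. They include Talagrand's (1996) inequality and its refinements (Bousquet, 2002; Klein & Rio, 2005; Marchina, 2019). The closest to the benchmark is the martingale inequality of Bentkus (2004), which gives the binomial tail up to a factor $e^2/2$. Exact isoperimetric results are known on the discrete cube (Bollobás & Leader, 1991; Durcik, Ivanisvili, Roos, & Xie, 2026; Harper, 1966), and related boundary estimates on lattices and Poisson spaces (Bobkov & Götze, 1999; Houdré & Privault, 2008). They do not give a quantile comparison for a class of losses under an arbitrary data distribution.

We prove two such comparisons. Let $W$ be the minimum total training loss over a class with risks at most $p$.

* For the binary loss, a Poisson variable $\Pi$ of mean $-n\log(1-p)$, and all integers $k,j$,
$$\mathbb P(W\le k)\le\mathbb P(\Pi\le j)\ \Longrightarrow\ \mathbb P(W\le k-1)\le\mathbb P(\Pi\le j-1).$$
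* For losses in $[0,1]$ and $p<1/2$, the same implication holds between $W+\xi$ and $B+\xi$, at all real thresholds. Here $B\sim\mathrm{Bin}(n,p)$ and $\xi$ is independent logistic noise whose scale depends only on $p$. A single classifier attains equality for every $n$.

Thus a guarantee at any one confidence level determines a guarantee at every higher level, and no complexity term enters the conversion. The proofs use induction on the coordinates, as in Talagrand (1995) and Bobkov (1997), together with the composition formula of total positivity (Karlin, 1968).

Section 2 fixes the framework and Section 3.1 recalls known results. Sections 3.2 and 3.3 prove the comparisons, and Section 3.4 derives the data-dependent bound. Section 4 examines sharpness.

## 2. The learning framework

Let $z_1,\dots,z_n$ be independent with law $\mu$ on $\mathcal Z$. Each $h$ in a countable class $\mathcal H$ has a measurable loss $\ell_h:\mathcal Z\to[0,1]$. Write
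$$L(h)=\mathbb E\,\ell_h(z),\qquad \hat L_n(h)=\frac1n\sum_{i=1}^n\ell_h(z_i).$$
Throughout, $0<p<1$ and $B\sim\mathrm{Bin}(n,p)$.

**Definition 1.** A bounded measurable $F:\mathcal Z^n\to\mathbb R$ is *$p$-bounded* if, for each $i$, there is a measurable $F_i$ not depending on $z_i$ such that, everywhere,
$$0\le F-F_i\le1,\qquad \int(F-F_i)\,d\mu(z_i)\le p. \tag{1}$$
It is *integer $p$-bounded* if $F$ and the $F_i$ are also integer-valued.

Both properties are preserved when one coordinate is fixed.

**Lemma 2.1.** *Let $g_h:\mathcal Z\to[0,1]$ satisfy $\mathbb Eg_h\le p$, and let the real numbers $c_h$ be bounded below. Then*
$$F=\inf_{h\in\mathcal H}\Big[c_h+\sum_{i=1}^ng_h(z_i)\Big]$$
*is $p$-bounded. If the $g_h$ are binary and the $c_h$ are integers, it is integer $p$-bounded.*

*Proof.* Define $F_i$ by omitting the $i$th summand, so that $0\le F-F_i\le1$. The integral of an infimum is at most the infimum of the integrals, which gives $\int F\,d\mu(z_i)\le F_i+p$. ∎

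With $g_h=\ell_h$, the choice $c_h=0$ gives $W$. The choice $c_h=-nL(h)$ gives $-n$ times the uniform deviation $\sup_h[L(h)-\hat L_n(h)]$.

## 3. Isoperimetric bounds

### 3.1. Known results

**Definition 2.** For a class $\mathcal G$ of $[0,1]$-valued functions and independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$\hat{\mathcal R}_n(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac2n\sum_{i=1}^n\sigma_ig(z_i).$$

By symmetrization, the expectation of each one-sided uniform deviation over $\mathcal G$ is at most $\mathbb E\hat{\mathcal R}_n(\mathcal G)$. Moreover, both $n\hat{\mathcal R}_n(\mathcal G)$ and $\sup_g\sum_ig(z_i)$ are self-bounding, which yields the following result.

**Theorem 3.1** (Boucheron, Lugosi, & Massart, 2000, 2003). *Let $Z$ be either of these variables and let $x>0$. Each of the inequalities*
$$Z\ge\mathbb EZ-\sqrt{2x\,\mathbb EZ},\qquad Z\le\mathbb EZ+\sqrt{2x\,\mathbb EZ}+2x/3$$
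*holds with probability at least $1-e^{-x}$.*

If $F$ is $p$-bounded and $p\le1/2$, the Doob martingale of $-F$ has differences at most $p$ and conditional variances at most $p(1-p)$. Bentkus's (2004) inequality therefore gives, for $x>0$ with $np-x$ an integer,
$$\mathbb P(F\le\mathbb EF-x)\le\frac{e^2}{2}\,\mathbb P(B\le np-x). \tag{2}$$
We use (2) only as a point of comparison.

### 3.2. The Poisson comparison

Let $G<1$ be a continuous distribution function that is strictly increasing wherever it is positive. Its *shift map* $K:[0,1]\to[0,1]$ is defined by
$$K(G(t))=G(t-1),\qquad K(0)=0,\qquad K(1)=1.$$
It is continuous and nondecreasing, and $K(a)<a$ for $0<a<1$. Adding an independent Bernoulli variable of mean $r$ turns $G$ into
$$G^r(t)=(1-r)G(t)+rG(t-1),$$
whose shift map is denoted by $K^r$.

Both inductions use the following reduction.

**Lemma 3.2.** *Let $K$ be a shift map, and let $0<w\le u\le1$ with $w<1$. Let $q\in[0,1]$ and $g$ be random variables, put $f=u-q(u-w)$, and assume $g\le\min\{w,K(f)\}$. Then there are a number $u'\in(0,1)$ and a random variable $q'\in[0,q]$ such that*
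$$f'=u'-q'\big(u'-K(u')\big)$$
*satisfies $f'\le f$ and $g\le K(f')$.*

*Proof.* If $K(u)\le w$, then $u<1$. Take $u'=u$ and $q'=q(u-w)/(u-K(u))$, so that $f'=f$.

Otherwise choose $u'\in(w,u)$ with $K(u')=w$. Put $f'=\min\{f,u'\}$ and $q'=(u'-f')/(u'-w)$. Then $K(f')=\min\{K(f),w\}\ge g$. Either $q'=0$, or
$$1-q'=\frac{f-w}{u'-w}\ge\frac{f-w}{u-w}=1-q.\qquad∎$$

For $\lambda>0$, let $\Pi_\lambda$ be Poisson with mean $\lambda$. Let $K_\lambda$ be the shift map of the linear interpolation of $j\mapsto\mathbb P(\Pi_\lambda\le j)$, $j\in\mathbb Z$. Its graph is the polygon through the points $(\mathbb P(\Pi_\lambda\le j),\mathbb P(\Pi_\lambda\le j-1))$. The successive slopes are $j/\lambda$, $j\ge0$, so $K_\lambda$ is convex.

**Theorem 3.3.** *Let $F$ be integer $p$-bounded and let $\lambda=-n\log(1-p)$. For every integer $k$,*
$$\mathbb P(F\le k-1)\le K_\lambda\big(\mathbb P(F\le k)\big). \tag{3}$$
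*In particular, for integers $k,j$ and $l\ge0$,*
$$\mathbb P(F\le k)\le\mathbb P(\Pi_\lambda\le j)\ \Longrightarrow\ \mathbb P(F\le k-l)\le\mathbb P(\Pi_\lambda\le j-l). \tag{4}$$

*Proof.* Put $\lambda_1=-\log(1-p)$ and fix $\lambda_0>0$. We prove (3) with parameter $\lambda_0+n\lambda_1$ by induction on $n$. The theorem then follows as $\lambda_0\downarrow0$, since the vertices of the polygon depend continuously on the parameter. For $n=0$, $F$ is constant and the claim is immediate.

For the induction step, let $\nu=\lambda_0+(n-1)\lambda_1$. Let $G$ be the interpolated distribution function of $\Pi_\nu$, and let $K=K_\nu$. Define
$$f=\mathbb P(F\le k\mid z_n),\qquad g=\mathbb P(F\le k-1\mid z_n),$$
$$u=\mathbb P(F_n\le k),\qquad w=\mathbb P(F_n\le k-1).$$
By (1), $g\le w\le f\le u$, and by induction $g\le K(f)$. Also,
$$u-\mathbb Ef=\mathbb P(F_n=k,\ F=k+1)\le p(u-w).$$
Hence $f=u-q(u-w)$ with $q\in[0,1]$ and $\mathbb Eq\le p$; if $u=w$, take $q=0$.

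If $w=0$ then $g=0$, and if $w=1$ then $f=1$, so the claim holds in these cases. Otherwise apply Lemma 3.2, and write $u'=G(t)$ and $r=\mathbb Eq'\le p$. Then $\mathbb Ef'=G^r(t)$. By convexity of $K$,
$$\mathbb Eg\le(1-r)G(t-1)+rG(t-2)=K^r(\mathbb Ef')\le K^r(\mathbb Ef).$$

It remains to show that $K^r\le K_{\nu+\lambda_1}$. The sum of independent Poisson and Bernoulli variables has a log-concave mass function, so $K^r$ is also a nondecreasing convex polygon. It therefore suffices to prove the reverse inequality between the convex conjugates at each $c\ge0$.

For integer $j$, put $\Psi(j)=cG(j)-G(j-1)$. The conjugates of $K^r$ and $K_{\nu+\lambda_1}$ at $c$ are, respectively,
$$S=\sup_j\big[(1-r)\Psi(j)+r\Psi(j-1)\big]\qquad\text{and}\qquad\sup_j\mathbb E\,\Psi(j-\Pi_{\lambda_1}).$$
Since
$$\Psi(j)-\Psi(j-1)=\mathbb P(\Pi_\nu=j)\,(c-j/\nu),$$
the sequence $\Psi$ is nondecreasing up to $m=\lfloor c\nu\rfloor$ and nonincreasing afterwards. Let $N$ be Poisson with $\mathbb P(N=0)=1-r$. Then
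$$\mathbb E\Psi(j-N)\le\begin{cases}(1-r)\Psi(j)+r\Psi(j-1),&j\le m+1,\\(1-r)\Psi(m+1)+r\Psi(m),&j>m+1.\end{cases}$$
Both expressions are at most $S$. As $r\le p$, the variable $\Pi_{\lambda_1}$ is distributed as $N$ plus an independent Poisson variable. Averaging over the latter gives $\mathbb E\Psi(j-\Pi_{\lambda_1})\le S$, which completes the induction. Iterating (3) gives (4). ∎

Inequality (3) is a local statement: if $a=\mathbb P(F\le k)$, then $\mathbb P(F=k)\ge a-K_\lambda(a)$. With $F=W$ and $l=k$, (4) turns any bound on $\mathbb P(W\le k)$ into an optimistic bound on the probability that some classifier fits the sample perfectly.

### 3.3. The binomial comparison

The Poisson variance exceeds $np(1-p)$, and Theorem 3.3 requires integer values. Smoothing removes both limitations. Let $\xi$ be independent of all other variables, with the logistic distribution function
$$\Lambda(y)=\frac1{1+e^{-y/\theta}}.$$

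**Theorem 3.4.** *Let $p<1/2$, let $F$ be $p$-bounded, and suppose that*
$$\theta\ge\max\Big\{6,\ \frac3{\log((1-p)/p)}\Big\}. \tag{5}$$
*Then, for all real $s,t$ and all integers $l\ge0$,*
$$\mathbb P(F+\xi\le s)\le\mathbb P(B+\xi\le t)\ \Longrightarrow\ \mathbb P(F+\xi\le s-l)\le\mathbb P(B+\xi\le t-l). \tag{6}$$
*If $F$ is integer $p$-bounded, the requirement $\theta\ge6$ can be omitted.*

The proof rests on two lemmas. Put $\varepsilon=1/\theta$. The density of $\xi$ is
$$\kappa(y)=\frac{\varepsilon}{4C(y)^2},\qquad C(y)=\cosh(\varepsilon y/2).$$
Fix $m\ge0$. Let $G$, $\rho$ and $K$ be the distribution function, density and shift map of $\mathrm{Bin}(m,p)+\xi$. Both $\log\kappa$ and $\log\rho$ are $\varepsilon$-Lipschitz.

**Lemma 3.5.** *There is a smooth $M:\mathbb R^2\to(0,\infty)$ such that $\log M$ is $(3\varepsilon/2)$-Lipschitz in each argument and*
$$\rho(x-1)\rho(y)-\rho(x)\rho(y-1)=\sinh\!\Big(\frac{\varepsilon(x-y)}2\Big)M(x,y). \tag{7}$$
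*Consequently,*
$$K''(G(y))=\frac{\varepsilon M(y,y)}{2\rho(y)^3}>0. \tag{8}$$

*Proof.* Let $\pi_i$ be the binomial masses, extended by zero. The left side of (7) equals
$$\sum_{i<j}(\pi_i\pi_{j-1}-\pi_{i-1}\pi_j)\big[\kappa(x-j)\kappa(y-i)-\kappa(x-i)\kappa(y-j)\big].$$
The coefficients are nonnegative by log-concavity, and the coefficient of $(i,j)=(0,1)$ is positive.

Put $P=C(x-i)C(y-j)$ and $Q=C(x-j)C(y-i)$. The bracket equals
$$\frac{\varepsilon^2}{16}(P-Q)\Big(\frac1{PQ^2}+\frac1{P^2Q}\Big),$$
and
$$P-Q=\sinh\!\Big(\frac{\varepsilon(x-y)}2\Big)\sinh\!\Big(\frac{\varepsilon(j-i)}2\Big).$$
Thus $M$ is a finite positive combination of terms $1/(PQ^2)$ and $1/(P^2Q)$. Each term has three factors $1/C$ depending on $x$ and three depending on $y$. Since $|(\log C)'|\le\varepsilon/2$, the Lipschitz bound follows.

Finally, $K'(G(y))=\rho(y-1)/\rho(y)$. Differentiating this identity, and differentiating (7) in $x$ at $x=y$, gives (8). ∎

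The next lemma shows that a Bernoulli increment of mean $p$ is the worst case in one induction step.

**Lemma 3.6.** *Suppose $e^{3\varepsilon}\le(1-p)/p$ and $0\le\gamma\le e^{-9\varepsilon}$. Let $q\in[0,1]$ be random, with*
$$\mathbb E\big[q-\gamma q(1-q)\big]\le p. \tag{9}$$
*For $u\in(0,1)$ and $f=u-q(u-K(u))$, we have $\mathbb EK(f)\le K^p(\mathbb Ef)$.*

*Proof.* Write $u=G(t)$, $b(y)=G(y)-G(y-1)$ and $\bar q=\mathbb Eq$. Put
$$a=\mathbb Ef=G^{\bar q}(t),\qquad \eta=\mathbb E\,q(1-q),\qquad \tau=t-\tfrac12,\qquad A=\frac{\varepsilon M(\tau,\tau)}{4\rho(\tau)}.$$

We first compare $q$ with a Bernoulli variable of the same mean. For $y\in[t-1,t]$,
$$e^{-\varepsilon/2}\le\frac{\rho(y)}{\rho(\tau)}\le e^{\varepsilon/2},\qquad M(y,y)\ge e^{-3\varepsilon/2}M(\tau,\tau).$$
By (8), the function $v\mapsto K(u-vb(t))$ therefore has second derivative at least $2Ae^{-4\varepsilon}$ on $[0,1]$. It lies below its chord by at least $Ae^{-4\varepsilon}v(1-v)$. The value of the chord at $\bar q$ is $G^{\bar q}(t-1)=K^{\bar q}(a)$. Hence
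$$\mathbb EK(f)\le K^{\bar q}(a)-Ae^{-4\varepsilon}\eta. \tag{10}$$

We next vary the Bernoulli mean. Let $\rho^r$ be the density of $G^r$, and define $t_r$ by $G^r(t_r)=a$. Then $\partial_rt_r=b(t_r)/\rho^r(t_r)$ and $K^r(a)=G^r(t_r-1)$. Writing $b$ as an integral of $\rho$ and using (7), we obtain
$$\begin{aligned}\rho^r(t_r)\,\partial_rK^r(a)&=\rho^r(t_r-1)\,b(t_r)-\rho^r(t_r)\,b(t_r-1)\\&=\int_0^1\sinh\!\Big(\frac{\varepsilon v}2\Big)\big[(1-r)M(t_r,t_r-v)-rM(t_r-1+v,t_r-1)\big]\,dv.\end{aligned} \tag{11}$$
The two values of $M$ differ by a factor of at most $e^{3\varepsilon}$. Thus $\partial_rK^r(a)\ge0$ for $r\le p$. If $\bar q\le p$, this and (10) prove the lemma.

Suppose now that $\bar q>p$, and let $r\in[p,\bar q]$. We have $G^r(t)\ge a$ and $G(t_r)\ge a\ge G(t-1)$, so $t_r\in[t-1,t]$. Consequently,
$$M(t_r,t_r-v)\le e^{3\varepsilon}M(\tau,\tau),\qquad \rho^r(t_r)\ge e^{-3\varepsilon/2}\rho(\tau).$$
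Also $\int_0^1\sinh(\varepsilon v/2)\,dv\le(\varepsilon/4)e^{\varepsilon/2}$. Dropping the negative term in (11) gives $\partial_rK^r(a)\le Ae^{5\varepsilon}$. By (9), $\bar q-p\le\gamma\eta$. Inequality (10) now yields
$$\mathbb EK(f)\le K^p(a)+A\eta\,(\gamma e^{5\varepsilon}-e^{-4\varepsilon})\le K^p(a).\qquad∎$$

*Proof of Theorem 3.4.* We show by induction on $n$ that $\mathbb P(F+\xi\le s-1)$ is at most the shift map of $B+\xi$ evaluated at $\mathbb P(F+\xi\le s)$. Iteration then gives (6). For $n=0$ there is equality.

For the induction step take $m=n-1$ above, so that $K^p$ is the shift map of $B+\xi$. Define
$$f=\mathbb E[\Lambda(s-F)\mid z_n],\qquad g=\mathbb E[\Lambda(s-1-F)\mid z_n],$$
$$u=\mathbb E\Lambda(s-F_n),\qquad w=\mathbb E\Lambda(s-1-F_n).$$
Then $0<w<u<1$ and $g\le w\le f\le u$. By induction, $g\le K(f)$.

We verify (9) for $q=(u-f)/(u-w)$. Put
$$D=F-F_n,\qquad \beta=\Lambda(s-F_n)-\Lambda(s-1-F_n),\qquad T=\frac{\Lambda(s-F_n)-\Lambda(s-F)}{\beta}.$$
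Then $T\in[0,1]$, the weight $\beta$ does not depend on $z_n$, and
$$q=\frac{\mathbb E[\beta T\mid z_n]}{\mathbb E\beta}.$$

In the integer case $T=D$, and we take $\gamma=0$. Otherwise take $\gamma=e^\varepsilon-1$. Since $\varepsilon\le1/6$,
$$\gamma e^{9\varepsilon}\le(e^{1/6}-1)e^{3/2}<1.$$
The density $\kappa$ varies by a factor of at most $e^\varepsilon$ on a unit interval. Hence $T(1-D)\le e^\varepsilon D(1-T)$, that is, $T-D\le\gamma D(1-T)$. Considering $T\ge D$ and $T<D$ separately gives
$$\chi(T)\le D,\qquad\text{where }\chi(v)=v-\gamma v(1-v).$$
This also holds in the integer case.

The function $\chi$ is convex and increasing on $[0,1]$. By Jensen's inequality and (1),
$$\mathbb E\chi(q)\le\frac{\mathbb E[\beta\chi(T)]}{\mathbb E\beta}\le\frac{\mathbb E[\beta D]}{\mathbb E\beta}\le p.$$
The variable $q'\le q$ supplied by Lemma 3.2 therefore satisfies (9) as well. Lemma 3.6 gives
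$$\mathbb Eg\le\mathbb EK(f')\le K^p(\mathbb Ef')\le K^p(\mathbb Ef).\qquad∎$$

### 3.4. The data-dependent bound

We first pass from quantiles to the mean. For $\delta\in(0,1)$, let $t_\delta$ satisfy $\mathbb P(B+\xi\le t_\delta)=\delta$, and put
$$d_{n,p}(\delta)=\mathbb E(B+\xi-t_\delta)_+=np-t_\delta+\mathbb E(t_\delta-B-\xi)_+ .$$
This number can be computed from $n,p,\theta$ and $\delta$ alone.

**Corollary 3.7.** *Under the assumptions of Theorem 3.3, for every integer $j\ge0$,*
$$\mathbb P\big(F\le\mathbb EF-\mathbb E(\Pi_\lambda-j)_+\big)\le\mathbb P(\Pi_\lambda\le j). \tag{12}$$
*Under the assumptions of Theorem 3.4, for every $v\ge0$,*
$$\mathbb P\big(F\le\mathbb EF-d_{n,p}(\delta)-1-v\big)\le(1+e^{-v/\theta})\,\delta. \tag{13}$$

*Proof.* Suppose $\mathbb P(F\le k)>\mathbb P(\Pi_\lambda\le j)$ for an integer $k$. By the contrapositive of (4), $\mathbb P(F>k+l)<\mathbb P(\Pi_\lambda>j+l)$ for all $l\ge0$. Summing gives $\mathbb EF-k<\mathbb E(\Pi_\lambda-j)_+$, which proves (12).

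Likewise, if $\mathbb P(F+\xi\le s)>\delta$, then (6) gives
$$\mathbb EF-s\le\sum_{l\ge0}\mathbb P(F+\xi>s+l)<\sum_{l\ge0}\mathbb P(B+\xi>t_\delta+l)\le1+d_{n,p}(\delta).$$
Thus $\mathbb P(F+\xi\le s)\le\delta$ at $s=\mathbb EF-d_{n,p}(\delta)-1$. By independence, $\mathbb P(F\le s-v)\Lambda(v)\le\delta$, which is (13). ∎

To treat classes with arbitrary risks, we rescale the losses as in Bartlett, Bousquet, and Mendelson (2005). Let
$$\hat r=\hat{\mathcal R}_n\big(\{\alpha\ell_h:\ h\in\mathcal H,\ 0\le\alpha\le1,\ \alpha\hat L_n(h)\le5p\}\big).$$
This quantity requires no knowledge of $\mu$.

**Theorem 3.8.** *Before seeing the data, fix $p<1/2$, a scale $\theta$ satisfying (5), $\delta\in(0,1)$ and $x>0$. With probability at least $1-\delta-3e^{-x}$, every $h\in\mathcal H$ satisfies*
$$\frac{p}{\max\{p,L(h)\}}\big[L(h)-\hat L_n(h)\big]\le\hat r+\sqrt{\frac{2\hat rx}{n}}+\frac{d_{n,p}(\delta)}n+\frac{1+(\theta+2)x}{n}. \tag{14}$$

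*Proof.* Let $g_h=p\,\ell_h/\max\{p,L(h)\}$, let $\mathcal G=\{g_h\}$, and put $R=\mathbb E\hat{\mathcal R}_n(\mathcal G)$. Apply Lemma 2.1 with $c_h=-n\mathbb Eg_h$. By symmetrization, $-\mathbb EF\le nR$. Inequality (13) with $v=\theta x$ shows that, outside an event of probability at most $\delta+e^{-x}$, the left side of (14) is at most
$$R+\frac{d_{n,p}(\delta)+1+\theta x}{n}\qquad\text{for all }h. \tag{15}$$

Let $V=\sup_{h}n^{-1}\sum_ig_h(z_i)$, so that $\mathbb EV\le p+R$. By Theorem 3.1, outside a further event of probability at most $2e^{-x}$,
$$R\le\hat{\mathcal R}_n(\mathcal G)+\sqrt{2Rx/n},\qquad V\le\tfrac32(p+R)+2x/n. \tag{16}$$
The first inequality gives $R\le2\hat{\mathcal R}_n(\mathcal G)+2x/n$. Hence
$$V\le\tfrac32p+3\hat{\mathcal R}_n(\mathcal G)+5x/n.$$
By rescaling, we also have $\hat{\mathcal R}_n(\mathcal G)\le\max\{1,V/(5p)\}\,\hat r$.

The left side of (14) never exceeds $p$, so we may assume $\hat r+2x/n<p$. If $V>5p$, then
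$$V\le\frac V{5p}\Big(\tfrac32p+3\hat r+\frac{5x}n\Big)<V,$$
a contradiction. Thus $\hat{\mathcal R}_n(\mathcal G)\le\hat r$. Solving the first inequality in (16) gives $R\le\hat r+\sqrt{2\hat rx/n}+2x/n$. Substitution in (15) completes the proof. ∎

If the right side $\Delta$ of (14) is less than $p$, then
$$L(h)\le\max\Big\{\hat L_n(h)+\Delta,\ \frac{\hat L_n(h)}{1-\Delta/p}\Big\}.$$
For fixed $\delta$, Chebyshev's inequality gives $d_{n,p}(\delta)/n=O(\sqrt{p/n}+\theta/n)$. This term is of order $n^{-1/2}$ at a constant risk level and $O(n^{-1})$ when $p=O(1/n)$. No noise has to be drawn to evaluate the bound.

## 4. Comparison and sharpness of the bounds

For $F=B$, the two sides of (6) have the same law. Letting $n\to\infty$ with $np$ fixed shows that (4) is attained in the limit.

The rate $-\log(1-p)$ in Theorem 3.3 is also optimal. Indeed, $K_\lambda$ vanishes on $[0,e^{-\lambda}]$. For (3) to hold with $F=B$ and $k=1$, we must therefore have
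$$\lambda\ge-\log\mathbb P(B\le1)=-n\log(1-p)-O(\log n).$$

Throughout the moderate deviation range, the worst lower tail is asymptotically that of a single classifier.

**Theorem 4.1.** *Fix $p<1/2$, and suppose $x_n/\sqrt n\to\infty$ and $x_n/n\to0$. With the supremum taken over all data distributions and all $p$-bounded $F$,*
$$\sup\ \mathbb P(F\le\mathbb EF-x_n)=(1+o(1))\,\mathbb P(B\le np-x_n).$$

*Proof.* The choice $F=B$ gives the lower bound. For the upper bound, fix $\theta$ satisfying (5) and put
$$j=\lfloor np-x_n\rfloor,\qquad S=\mathbb P(B\le j),\qquad \alpha=\log\frac{S}{\mathbb P(B\le j-1)}.$$
We have $S\to0$. Also $\alpha\to0$, since $\mathbb P(B=j-l)/\mathbb P(B=j)\to1$ for each fixed $l$.

The binomial distribution function is log-concave on the integers, so $\mathbb P(B\le y)\le Se^{\alpha(y-j)}$ for all real $y$. Hence
$$\mathbb P(B+\xi\le y)\le c_nSe^{\alpha(y-j)},\qquad c_n=\mathbb Ee^{-\alpha\xi}\to1.$$
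Fix $\zeta>0$ and choose $\delta$ so that $t_\delta=j+\zeta/\alpha$. Then $\delta\le c_ne^\zeta S$. Integrating the last display gives
$$d_{n,p}(\delta)\le x_n+1-\frac{\zeta-c_ne^\zeta S}{\alpha}.$$
With $v=\zeta/(2\alpha)\to\infty$, we have $d_{n,p}(\delta)+1+v\le x_n$ for large $n$. By (13), the supremum is at most $(1+o(1))e^\zeta S$. Let $\zeta\downarrow0$. ∎

For fixed $p$ and $\delta$, let $N$ be standard normal and let $z$ be its upper $\delta$-quantile. The central limit theorem and uniform integrability give
$$\frac{d_{n,p}(\delta)}{\sqrt{np(1-p)}}\to z+\mathbb E(N-z)_+ .$$
The excess over $z$ is unavoidable for deviations from the mean. Indeed, $F=(B-j)_+$ is integer $p$-bounded and satisfies
$$\mathbb P\big(F\le\mathbb EF-\mathbb E(B-j)_+\big)=\mathbb P(B\le j).$$

**Table 1.** Limiting coefficient of $\sqrt{p(1-p)/n}$ in the confidence term.

| Bound | $\delta=0.05$ | $\delta=0.01$ |
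|---|---|---|
| Chernoff bound for one classifier | 2.45 | 3.03 |
| Martingale bound (2), any class | 2.21 | 2.78 |
| Corollary 3.7, any class | 1.666 | 2.330 |
| Exact quantile for one classifier | 1.645 | 2.326 |

Finally, the restriction on $p$ and the growth of the noise in Theorem 3.4 are necessary.

**Theorem 4.2.** *Fix $p\in(0,1)$ and $\theta>0$. Suppose that (6) holds for every $n$, every data distribution and every integer $p$-bounded $F$. Then $p<1/2$. If also $p\ge2/5$, then*
$$\theta\ge\frac1{25\,(1/2-p)}.$$

*Proof.* Let $0<p'<p$ and let $F$ be a sum of $n$ independent Bernoulli variables of mean $p'$. Take $x\in(0,1-p)$ such that
$$\alpha(x):=\int_0^x\frac{dv}{(p+v)(1-p-v)}<\frac1\theta. \tag{17}$$
Write $\mathrm{kl}$ for the binary relative entropy. Since $\mathbb Ee^{\alpha(x)\xi}<\infty$, Chernoff's bound with parameter $\alpha(x)$ gives
$$\mathbb P(B+\xi>np+nx)=O\big(e^{-n\,\mathrm{kl}(p+x\|p)}\big).$$

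For large $n$ we have $\mathbb P(F+\xi\le np'+n^{2/3})>\mathbb P(B+\xi\le np)$. The contrapositive of (6), with $l=\lceil nx\rceil$, then gives
$$\tfrac12\,\mathbb P\big(F>np'+n^{2/3}+nx+1\big)\le\mathbb P(B+\xi>np+nx).$$
By Cramér's theorem, $\mathrm{kl}(p'+x\|p')\ge\mathrm{kl}(p+x\|p)$. Put $\eta=1/2-p$. Letting $p'\uparrow p$, we obtain
$$0\ge\partial_p\,\mathrm{kl}(p+x\|p)=\int_0^x(x-v)\,\omega(v-\eta)\,dv,\qquad \omega(y)=\frac{2y}{(1/4-y^2)^2}. \tag{18}$$

The function $\omega$ is odd and increasing on $(-1/2,1/2)$. If $\eta\le0$, the integral is positive, whereas (17) holds for all small $x$. Therefore $p<1/2$.

If $0<\eta\le1/10$, take $x=4\eta$. The integral in (18) is then
$$\int_\eta^{3\eta}(3\eta-y)\,\omega(y)\,dy-\int_0^\eta2y\,\omega(y)\,dy\ge\eta^2\omega(\eta)>0.$$
So (17) must fail for this $x$, and
$$\frac1\theta\le\alpha(4\eta)\le\frac{4\eta}{1/4-9\eta^2}\le25\eta.\qquad∎$$

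Since $3/\log((1-p)/p)\le3/(4(1/2-p))$, condition (5) has the optimal order as $p\uparrow1/2$.

## 5. Conclusions

For a class with risks at most $p$, the spread of the minimum training error is controlled at every quantile by a law that does not depend on the class. That law is Poisson for the binary loss. For bounded losses and $p<1/2$, it is the law of a single classifier, once both sides are smoothed by noise independent of the sample size.

Two limitations remain. The risk level in Theorem 3.8 is fixed in advance, so adapting to it requires a union bound. Also, the constants in the fast terms have not been optimized, and for very small samples they can outweigh the gain in the slow term.

## References

Bartlett, P. L., Bousquet, O., & Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3.

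Bentkus, V. (2004). On Hoeffding's inequalities. *Annals of Probability*, 32.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25.

Bobkov, S. G., & Götze, F. (1999). Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields*, 114.

Bollobás, B., & Leader, I. (1991). Isoperimetric inequalities and fractional set systems. *Journal of Combinatorial Theory A*, 56.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30.

Boucheron, S., Lugosi, G., & Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16.

Boucheron, S., Lugosi, G., & Massart, P. (2003). Concentration inequalities using the entropy method. *Annals of Probability*, 31.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

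Durcik, P., Ivanisvili, P., Roos, J., & Xie, X. (2026). Sharp isoperimetric inequalities on the Hamming cube II: the critical exponent. arXiv:2602.20462.

Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1.

Houdré, C., & Privault, N. (2008). Isoperimetric and related bounds on configuration spaces. *Statistics & Probability Letters*, 78.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Klein, T., & Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47.

Marchina, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Processes and their Applications*, 129.

Oneto, L., Ghio, A., Anguita, D., & Ridella, S. (2013). An improved analysis of the Rademacher data-dependent bound using its self bounding property. *Neural Networks*, 44, 107–111.

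Sudakov, V. N., & Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.
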